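# A Short Convergence Proof for Evolutionary Policy Iteration with Growing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short proof of the theorem of Hannah and Powell [1] on the convergence of Evolutionary Policy Iteration–Monte Carlo (EPI-MC). The proof consists of one inequality between consecutive iterations and the weak law of large numbers. As in [1], the action set is finite and global mutations have positive probability. If the costs are integrable and the sample sizes $\xi_n$ tend to infinity, the elite action is optimal with probability tending to one. If the costs have finite variance and $\sum_n 1/\xi_n<\infty$, the same inequality shows that the elite action is almost surely optimal from some iteration on. Both conclusions cover the original hypotheses of bounded costs and sample sizes of order $n^\gamma$, $\gamma>2$.

**Index Terms**

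Evolutionary Policy Iteration, random search, sampling schedules, stochastic combinatorial optimization.

## I. INTRODUCTION

This article simplifies the convergence analysis of EPI-MC, which Hannah and Powell (2010) [1] derived from the Evolutionary Policy Iteration algorithm of Chang et al. (2005) [2]. EPI-MC keeps one elite action and, at each iteration, compares it with a few mutations on a Monte Carlo sample. Theorem 1 of [1] states that the probability of a nonoptimal elite action tends to zero when the cost is bounded and the sample size grows like $n^\gamma$, $\gamma>2$. The argument there uses a stopping time, the Berry–Esseen theorem, a comparison of Gaussian and Laplace tails, and an infinite product.

The problem is to choose an action $a$ from a finite set $\mathcal A$ before a random variable $W$ is observed. The resulting state $x_1(a,W)$ has cost $R_a(W)=R(x_1(a,W))$, which we assume to be integrable. The goal is to find an element of

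$$
\mathcal A^*=\arg\min_{a\in\mathcal A}\mu_a,\qquad \mu_a=\mathbb E\,R_a(W). \tag{1}
$$

Convergence results are known for many methods that compare an incumbent with challengers on growing samples. These include the random searches of Devroye [3], [4], the variable-sample search of Homem-de-Mello [5], the ant colony method of Gutjahr [6] and the explicit-averaging evolutionary algorithms of Chang [7]. The simplest existing argument we know that adapts to EPI-MC is a Borel–Cantelli argument of the kind used in [5]. It shows that wrong comparisons eventually stop, and that an optimal action is proposed afterward and never lost. The proof below needs only to examine a single iteration.

The ingredients are classical. The inequality we use is the geometric contraction for noiseless elitist algorithms, as in Rudolph [8], with an added error term. That term is a union bound over differences of sample means, a device familiar from sample average approximation [9]. One-step progress inequalities for noisy search go back at least to [3], and we claim no priority for the form of the recursion. Our contribution is the reduction of the theorem of [1] to these elementary steps.

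Section II specifies the algorithm, and Section III contains the whole proof. Section IV examines the hypotheses through examples. Section V compares the proof with the earlier arguments.

## II. EPI-MC

Fix an initial action $\bar a^0$, a number of mutations $k\ge1$, a local mutation probability $p\in[0,1)$ and positive integers $\xi_1,\xi_2,\dots$.

**Algorithm 1: Iteration $n$ of EPI-MC [1]**

1. Using fresh randomness, generate mutations $a_1^n,\dots,a_k^n$. Each is drawn from a neighborhood of $\bar a^{n-1}$ with probability $p$, and uniformly from $\mathcal A$ otherwise. Put $\Lambda(n)=\{\bar a^{n-1},a_1^n,\dots,a_k^n\}$.
2. Draw independent copies $W_1^n,\dots,W_{\xi_n}^n$ of $W$. For $a\in\Lambda(n)$, compute
$$
v^n(a)=\frac1{\xi_n}\sum_{j=1}^{\xi_n}R_a(W_j^n). \tag{2}
$$
3. Let the new elite action $\bar a^n$ minimize $v^n$ over $\Lambda(n)$, with ties broken arbitrarily.

For the analysis, Equation (2) defines $v^n(a)$ for every $a\in\mathcal A$, whether or not the algorithm computes it.

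We use only one property of the mutations. Whichever nonoptimal action is the current elite, the first mutation is optimal with probability at least $\delta=(1-p)/|\mathcal A|>0$. Hence

$$
\mathbb P\{\bar a^{n-1}\notin\mathcal A^*,\ a_1^n\notin\mathcal A^*\}\le(1-\delta)\,\mathbb P\{\bar a^{n-1}\notin\mathcal A^*\}. \tag{3}
$$

The algorithm in [1] also avoids repeated actions in the population. Discarding or redrawing repeats preserves (3), because an optimal first mutation cannot repeat a nonoptimal elite.

Two conventions of [1] are made explicit here. First, $p<1$ is required in Lemma 1 of that paper, and Section IV shows that it cannot be dropped. Second, the growth condition written there as $O(n^\gamma)$ serves as a lower bound, since it is used to obtain $\sum_n\xi_n^{-1/2}<\infty$.

## III. CONVERGENCE

We first bound the probability of a nonoptimal elite by its value one iteration earlier, and then deduce the theorem. Let

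$$
q_n=\mathbb P\{\bar a^n\notin\mathcal A^*\},\qquad
\varepsilon_n=\sum_{a\in\mathcal A^*}\ \sum_{b\notin\mathcal A^*}\mathbb P\{v^n(b)\le v^n(a)\}.
$$

**Lemma 1.** *For every $n\ge1$,*

$$
q_n\le(1-\delta)\,q_{n-1}+\varepsilon_n. \tag{4}
$$

**Proof:** If $\bar a^n$ is nonoptimal, then either $\Lambda(n)$ contains no optimal action, or it contains one that loses. In the first case both $\bar a^{n-1}$ and $a_1^n$ are nonoptimal, which has probability at most $(1-\delta)q_{n-1}$ by (3). In the second case $v^n(b)\le v^n(a)$ for some $a\in\mathcal A^*$ and $b\notin\mathcal A^*$, which has probability at most $\varepsilon_n$. ∎

Part (a) of the next theorem contains Theorem 1 of [1]. Part (b) gives the stronger property described at the start of Section III of [1], that the elite action eventually stays in $\mathcal A^*$.

**Theorem 1.** *Consider Algorithm 1 with $\mathcal A$ finite, $p<1$ and every $R_a(W)$ integrable.*

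*(a) If $\xi_n\to\infty$, then $\mathbb P\{\bar a^n\notin\mathcal A^*\}\to0$.*

*(b) If every $R_a(W)$ has finite variance and $\sum_n1/\xi_n<\infty$, then almost surely $\bar a^n\in\mathcal A^*$ for all sufficiently large $n$.*

*In particular, both conclusions hold if $R$ is bounded and $\xi_n\ge cn^\gamma$ with $c>0$ and $\gamma>2$, or merely $\gamma>1$.*

**Proof:** (a) For $a\in\mathcal A^*$ and $b\notin\mathcal A^*$, the difference $v^n(b)-v^n(a)$ is an average of $\xi_n$ i.i.d. variables with mean $\mu_b-\mu_a>0$. There are finitely many such pairs, so the weak law of large numbers gives $\varepsilon_n\to0$. By (4), the number $L=\limsup_n q_n\in[0,1]$ satisfies $L\le(1-\delta)L$. Hence $L=0$.

(b) Chebyshev's inequality, applied to the same averages, gives

$$
\varepsilon_n\le\frac1{\xi_n}\sum_{a\in\mathcal A^*}\ \sum_{b\notin\mathcal A^*}\frac{\operatorname{Var}\big(R_b(W)-R_a(W)\big)}{(\mu_b-\mu_a)^2},
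$$

so $\sum_n\varepsilon_n<\infty$. Summing (4) over $n=1,\dots,N$ and using $q_0\le1$ yields

$$
\delta\sum_{n=1}^Nq_n\le1+\sum_{n=1}^\infty\varepsilon_n\qquad\text{for every }N. \tag{5}
$$

The number of iterations with a nonoptimal elite therefore has finite expectation $\sum_nq_n$, and so is almost surely finite. ∎

## IV. EXAMPLES

The following examples are not needed for the proof. They show why its one limit theorem and its conditions on $\xi_n$ and $p$ appear.

*The theorem contains the weak law.* Let $\mathcal A=\{0,1\}$, $R_0=0$ and $R_1(W)=X$, where $\mathbb EX>0$. Take $k=1$ and $p=0$, redraw repeats, and break ties in favor of action 1. Then $\Lambda(n)=\mathcal A$ at every iteration, so

$$
q_n=\mathbb P\{\bar X_{\xi_n}\le0\}, \tag{6}
$$

where $\bar X_m$ is the mean of the first $m$ terms of a sequence of independent copies of $X$.

Given a bounded variable $Y$ and $\eta>0$, take $\xi_n=n^3$ and each of the two choices $X=\eta\pm(Y-\mathbb EY)$. The theorem of [1] then asserts that $\mathbb P\{|\bar Y_{n^3}-\mathbb EY|\ge\eta\}\to0$. For $n^3\le m<(n+1)^3$,

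$$
|\bar Y_m-\bar Y_{n^3}|\le2\|Y\|_\infty\,(1-n^3/m)\to0.
$$

Thus that theorem implies the weak law for bounded variables. Under the hypotheses of [1], this is the only limit theorem used in the proof of part (a).

*The sample sizes must tend to infinity.* In (6), let $X=1$ with probability $3/4$ and $X=-1$ otherwise. Then $q_n\ge4^{-\xi_n}$, so $q_n\to0$ forces $\xi_n\to\infty$.

*Part (a) can hold without almost sure convergence.* In the same example, use independent samples across iterations and $\xi_n=\lceil\log_4(n+1)\rceil$. The events $\{\bar a^n=1\}$ are independent and have probabilities at least $1/(4(n+1))$. By the second Borel–Cantelli lemma, infinitely many occur almost surely, although $q_n\to0$.

*Global mutation cannot be omitted.* Let actions $a,b,c$ have deterministic costs $1,2,0$, and let $b$ be the only neighbor of $a$. With $p=1$, $k=1$ and $\bar a^0=a$, the elite action remains $a$ forever.

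## V. DISCUSSION

Both the argument of [1] and the Borel–Cantelli argument reach $q_n\to0$ by controlling the entire future of the algorithm. The shorter of the two, the Borel–Cantelli argument, has four steps:

1. Derive a summable tail bound for wrong comparisons.
2. Conclude that almost surely only finitely many occur.
3. Prove that almost surely an optimal action is proposed infinitely often.
4. Combine these events to show that the elite is eventually optimal, and pass to convergence in probability.

The proof of Theorem 1(a) replaces these steps with a split into two cases and an upper limit. It involves no tail estimate, infinite series or random time. The third example of Section IV shows that it is a different argument: there the conclusion of step 2 is false, yet part (a) applies. When almost sure convergence is wanted, summing the same inequality provides it, with no separate argument for step 3.

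Other error estimates can be inserted into (5) unchanged. For instance, Hoeffding's inequality [10] states that an average of $m$ i.i.d. variables in $[-M,M]$ with mean $\Delta>0$ is nonpositive with probability at most $\exp(-m\Delta^2/(2M^2))$. For bounded costs, the conclusion of part (b) therefore holds whenever $\xi_n/\log n\to\infty$, and so for every strictly increasing schedule. Schedule conditions of this type are known for variable-sample search [5].

Finally, the proof uses neither a Markov property nor independence between the samples of different iterations. Theorem 1 thus remains valid when old outcomes are reused, provided that each iteration's sample is i.i.d. and the mutations satisfy (3).

## REFERENCES

[1] L. A. Hannah and W. B. Powell, "Evolutionary policy iteration under a sampling regime for stochastic combinatorial optimization," *IEEE Trans. Automat. Control*, vol. 55, no. 5, pp. 1254–1257, 2010.

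[2] H. S. Chang, H.-G. Lee, M. C. Fu, and S. I. Marcus, "Evolutionary policy iteration for solving Markov decision processes," *IEEE Trans. Automat. Control*, vol. 50, no. 11, pp. 1804–1808, 2005.

[3] L. P. Devroye, "On the convergence of statistical search," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-6, no. 1, pp. 46–56, 1976.

[4] L. P. Devroye, "Progressive global random search of continuous functions," *Math. Programming*, vol. 15, pp. 330–342, 1978.

[5] T. Homem-de-Mello, "Variable-sample methods for stochastic optimization," *ACM Trans. Model. Comput. Simul.*, vol. 13, no. 2, pp. 108–133, 2003.

[6] W. J. Gutjahr, "A converging ACO algorithm for stochastic combinatorial optimization," in *Stochastic Algorithms: Foundations and Applications*, Lecture Notes in Computer Science, vol. 2827. Springer, 2003, pp. 10–25.

[7] H. S. Chang, "On convergence of evolutionary computation for stochastic combinatorial optimization," Tech. Rep., Institute for Systems Research, University of Maryland, 2009, hdl.handle.net/1903/9687.

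[8] G. Rudolph, "Convergence of evolutionary algorithms in general search spaces," in *Proc. IEEE Int. Conf. Evolutionary Computation*, 1996, pp. 50–54.

[9] A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello, "The sample average approximation method for stochastic discrete optimization," *SIAM J. Optim.*, vol. 12, no. 2, pp. 479–502, 2002.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
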